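# An almost optimal projection algorithm for $P_0$ variational inequalities with few blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities on a product of $m$ closed convex sets in Hilbert spaces, where the operator is an $L$-Lipschitz $P_0$-function and need not be monotone or pseudomonotone. For every fixed $m$, we show that these problems have the same complexity exponent as monotone ones. If the feasible set has diameter $R$, a recursive projection algorithm reaches residual $\varepsilon$ with $(LR/\varepsilon)^{1+o(1)}$ operator values and projections, in any dimension. For a uniform $P$-function with modulus $\gamma$, it reduces the distance to the solution by a factor $\varepsilon$ with $(L/\gamma)^{1+o(1)}\ln(1/\varepsilon)$ such operations, without knowing $L$ or $\gamma$. The exponent $1$ is optimal for dimension-free deterministic methods. In contrast, inertial and extragradient schemes with prescribed scalar coefficients cannot have an exponent of $L/\gamma$ below $m/2$ when $m\ge3$.

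**Mathematics Subject Classification.** 65K15, 47J20, 90C33, 68Q25.

**Keywords.** Variational inequality, $P_0$-function, uniform $P$-function, projection method, inertial effect, oracle complexity.

## 1. Introduction

The variational inequality problem (VIP) is a common model for optimization, complementarity and equilibrium problems [8]. Its feasible set is often a product of a few large blocks, such as the strategy sets of the players in a game. When the blocks have high or infinite dimension, one looks for methods that use only operator values and projections, and whose number of steps does not depend on the dimension.

The extragradient method [15], Popov's method [23] and the subgradient extragradient method [3] are of this kind. For an $L$-Lipschitz monotone operator and a solution within distance $R$, anchored methods reach residual $\varepsilon$ in about $LR/\varepsilon$ steps [5, 27]. Recent work on monotone problems also treats block structure [17] and unknown Lipschitz constants [21]. Beyond monotonicity, much attention has gone to strongly pseudomonotone operators [13]. For these, Hieu and Quy [11] gave an inertial method that uses one projection and one operator value per step and needs neither $L$ nor the modulus $\gamma$. The complexity of that class is of order $\kappa\ln(1/\varepsilon)$, with $\kappa=L/\gamma$ [16, 28]. These results rely on the inequality $\langle A(x),x-p\rangle\ge0$ at a solution $p$.

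On product sets there is another classical relaxation of monotonicity, for which this inequality fails. A $P_0$-function is only required to be monotone in *some* block, and the block may change with the pair of points. Uniform $P$-functions are the corresponding relaxation of strong monotonicity. These classes go back to Moré and Rheinboldt [19]. They underlie the theory of partitioned VIPs ([8], Sect. 3.5) and uniqueness results for Nash equilibria [22, 25].

The available algorithms for these classes are of a different nature. Newton-type methods [4] use Jacobians. Interior-point bounds for linear problems [14] depend on the dimension. Regularization [7] leads to further nonmonotone problems, and the best-response methods of [25] converge under a stronger dominance condition. One can also eliminate the blocks one at a time, but this multiplies the costs of $m$ nested loops. We know of no dimension-free bound for the full classes whose exponent is independent of $m$. This raises two questions. Can projection methods be as fast for $P$-functions as for monotone operators? Is inertia enough to achieve this?

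The purpose of this paper is to answer both questions for a fixed number $m$ of blocks and an $L$-Lipschitz operator.

- For a $P_0$-function on a set of diameter $R$, residual $\varepsilon$ is reached with $(LR/\varepsilon)^{1+o(1)}$ operator values and projections (Theorem 3.8).
- For a uniform $P$-function on any closed convex product set, $\kappa^{1+o(1)}\ln(1/\varepsilon)$ operations suffice, and neither $L$ nor $\gamma$ has to be known (Theorem 3.11).
- No dimension-free deterministic method has a smaller exponent (Example 4.1). For $m\ge3$, every scheme with prescribed scalar stepsizes and inertial parameters, including those of [11], needs at least order $\kappa^\beta$ steps for each $\beta<m/2$ (Proposition 4.3).

The upper bounds keep this form when $m=o(\ln K/\ln\ln K)$, where $K$ is $LR/\varepsilon$ or $\kappa$. The hidden factor is large and grows at least exponentially with $m$, so these are complexity results and we make no claim about practical speed.

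The algorithm regularizes the problem only in directions orthogonal to its earlier answers, block by block. Each such solve brings the stored subspace closer to the solution in one block, and it is not necessary to know which one. A recursion on the regularization parameter keeps the subspaces small.

Several ingredients have precedents. Splitting vectors into blocks to enlarge a search space is used for linear systems in [9], and geometrically growing regularization is used for convex minimization in [1]. At the bottom of the recursion we combine the ellipsoid method [10, 18] with nested elimination, in the spirit of [26].

The paper is arranged as follows. Section 2 contains the definitions and auxiliary lemmas. Section 3 presents the algorithms and their analysis. Section 4 gives the lower bounds.

## 2. Preliminaries

Let $H=H_1\times\dots\times H_m$ be a product of real Hilbert spaces, with $\|x\|^2=\sum_i\|x_i\|^2$. Let $C=C_1\times\dots\times C_m$, where each $C_i\subset H_i$ is nonempty, closed and convex. For $A=(A_1,\dots,A_m):C\to H$, problem $\mathrm{VI}(A,C)$ asks for $p\in C$ such that
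$$\langle A(p),x-p\rangle\ge0,\quad\forall x\in C.\tag{VIP}$$
This is equivalent to $p=P_C(p-\lambda A(p))$ for any $\lambda>0$, where $P_C$ is the metric projection. It is also equivalent to
$$\langle A_i(p),x_i-p_i\rangle\ge0,\quad\forall x_i\in C_i,\ i=1,\dots,m.\tag{2.1}$$
The projection acts block by block, and
$$\|P_{C_i}u-P_{C_i}v\|^2\le\langle u-v,P_{C_i}u-P_{C_i}v\rangle.\tag{2.2}$$

For $x,y\in C$ write $\pi_i(x,y)=\langle A_i(x)-A_i(y),x_i-y_i\rangle$. The operator $A$ is called:

(i) *strongly monotone* if $\sum_i\pi_i(x,y)\ge\gamma\|x-y\|^2$ for some $\gamma>0$ and all $x,y$;

(ii) *monotone* if $\sum_i\pi_i(x,y)\ge0$ for all $x,y$;

(iii) a *uniform $P$-function with modulus* $\gamma>0$ if $\max_i\pi_i(x,y)\ge\gamma\|x-y\|^2$ for all $x,y$;

(iv) a *$P_0$-function* if, for all $x\ne y$, there is $i$ with $x_i\ne y_i$ and $\pi_i(x,y)\ge0$.

We have (i) $\Rightarrow$ (ii) $\Rightarrow$ (iv) and (i) $\Rightarrow$ (iii) $\Rightarrow$ (iv).

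A vector $e$ is a *residual* of $x\in C$ if $x$ solves $\mathrm{VI}(A-e,C)$. In that case $\langle A(x),x-y\rangle\le\|e\|\|x-y\|$ for all $y\in C$. Given $L>0$, set
$$x^+=P_C(x-A(x)/L),\qquad r(x)=\|x-x^+\|,\qquad e(x)=A(x^+)-A(x)+L(x-x^+).\tag{2.3}$$
Then $e(x)$ is a residual of $x^+$. If $A$ is $L$-Lipschitz, nonexpansiveness of $P_C$ gives
$$\|e(x)\|\le2Lr(x),\qquad|r(x)-r(y)|\le3\|x-y\|,\qquad r(x)\le\|e\|/L\tag{2.4}$$
for every residual $e$ of $x$.

The first lemma is classical in finite dimension ([8], Sect. 3.5). We give a proof for Hilbert spaces.

**Lemma 2.1.** *Let $A$ be a Lipschitz uniform $P$-function with modulus $\gamma$. For each $e\in H$, problem $\mathrm{VI}(A-e,C)$ has a unique solution $p(e)$, and $\|p(e)-p(e')\|\le\|e-e'\|/\gamma$.*

*Proof.* If $p,p'$ are solutions for $e,e'$, then (2.1) gives $\pi_i(p,p')\le\langle e_i-e_i',p_i-p_i'\rangle$ for every $i$. This proves the estimate and uniqueness. The same argument applies to $A+tI$ for $t\ge0$, whose solution map we denote by $p_t$.

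For large $t$, the map $x\mapsto P_C((e-A(x))/t)$ is a contraction of $C$, so $p_t$ is defined on all of $H$. Suppose that $p_t$ is defined on $H$ and that $\max\{0,t-\gamma/2\}\le t'\le t$. Then $x\mapsto p_t(e+(t-t')x)$ is a contraction, and its fixed point is $p_{t'}(e)$. Finitely many such steps reach $t=0$. □

**Lemma 2.2.** *Let $A$ be a $1$-Lipschitz $P_0$-function, let $K\ge2$ and put $\sigma=(2Km)^{-m}$. For all $x,y\in C$ there is a block $i$ with*
$$\|x_i-y_i\|\ge\sigma\|x-y\|\qquad\text{and}\qquad\pi_i(x,y)\ge-\frac1{2K}\|x_i-y_i\|^2.$$

*Proof.* We may assume $x\ne y$. Put $\theta=1/(2Km)$. Number the blocks so that $t_i=\|x_i-y_i\|$ is nonincreasing, and put $t_{m+1}=0$. Let $k$ be the first index with $t_{k+1}\le\theta t_k$. Then
$$t_k\ge\theta^{m-1}t_1\ge\theta^{m-1}\|x-y\|/\sqrt m\ge\sigma\|x-y\|.$$
The point $x'=(x_1,\dots,x_k,y_{k+1},\dots,y_m)$ lies in $C$, so $\pi_i(x',y)\ge0$ for some $i\le k$. Since $\|x-x'\|\le\sqrt m\,\theta t_k\le t_i/(2K)$, the Lipschitz property gives $\pi_i(x,y)\ge-t_i^2/(2K)$. □

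We use the central-cut ellipsoid method in the following standard form.

**Lemma 2.3.** *Let $u$ be an unknown point in a Euclidean space of dimension at most $d$, with $\|u\|\le B/2$, and let $0<\eta\le B/2$. Suppose that a test, applied to any $v$ with $\|v\|\le B$, either accepts $v$ or returns $g\ne0$ with $\langle g,v-u\rangle\ge\eta\|g\|$. Then the ellipsoid method finds an accepted point within $1+2d(d+1)\ln(B/\eta)$ steps.*

*Proof.* Start from the ball of radius $B$ about the origin. At a centre $v$ outside this ball, use the cut $g=v$. No cut removes a point of the ball of radius $\eta$ about $u$, and each cut multiplies the volume by at most $\exp(-1/(2d+2))$ ([10], Chap. 3). Comparing volumes gives the bound. In dimension one the method is bisection, and in dimension zero the only point is accepted. □

The next lemma solves problems of small dimension.

**Lemma 2.4.** *Let $V=V_1\times\dots\times V_m$ with $\dim V_i\le d$. Let $G:V\to V$ be a $3$-Lipschitz uniform $P$-function with modulus $\nu\le1/100$, whose zero $v^*$ satisfies $\|v^*\|\le1/\nu$. For $\delta\in(0,1)$ put*
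$$J=2+2d(d+1)\ln(\nu^{-4m}/\delta).$$
*A point $v$ with $\|v-v^*\|\le\delta/\nu$ can be found from at most $2J^m$ values of $G$, each computed with error at most $\delta\nu^{2m}$. The output and all evaluation points have norm at most $2\nu^{-2m}$.*

*Proof.* Put $\eta_k=\delta\nu^{2(m-k)}$ and $B_k=\nu^{-2(m-k+1)}$. We construct procedures numbered $k=0,\dots,m$. Procedure $k$ receives $v_{k+1},\dots,v_m$ with $\|v_i\|\le B_i$, and completes them to a point $v$ with
$$\|v_i\|\le B_i,\qquad\|G_i(v)\|\le\eta_k\qquad(i\le k).$$
Procedure $0$ does nothing.

Let $k\ge1$. By Lemma 2.1 on $V_1\times\dots\times V_k\times\{v_{k+1}\}\times\dots\times\{v_m\}$, there is $u$ with $G_i(u)=0$ for $i\le k$ and $u_i=v_i$ for $i>k$. If $k=m$, then $u=v^*$. If $k<m$, the $P$-property for the pair $u,v^*$ gives
$$\|u-v^*\|\le\frac3\nu\max_{i>k}\|v_i-v_i^*\|\le\frac{6B_{k+1}}\nu.$$
In both cases $\|u\|\le B_k/2$.

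Procedure $k$ runs the ellipsoid method in $V_k$ with radius $B_k$. To test $v_k$, it calls procedure $k-1$, obtains $v$, and computes $g\in V_k$ with $\|g-G_k(v)\|\le\eta_0\le\eta_{k-1}$. If $\|g\|\le\eta_k/2$, it accepts and returns $v$, which has the required properties.

Otherwise put $t=\|v-u\|$. Then $3t\ge\|G_k(v)\|\ge\eta_k/4$, so $\eta_{k-1}\le12\nu^2t\le\nu t/2$. The product $\langle G_i(v)-G_i(u),v_i-u_i\rangle$ is therefore at most $\nu t^2/2$ for $i<k$, and it is zero for $i>k$. By the $P$-property it is at least $\nu t^2$ for $i=k$. Since $\|g\|\le4t$, we obtain
$$\langle g,v_k-u_k\rangle\ge\frac{\nu t^2}2\ge\frac{\nu\eta_k}{96}\|g\|\ge\eta_{k-1}\|g\|.$$
Lemma 2.3 now bounds the number of steps by $J$.

Thus procedure $m$ uses at most $J+\dots+J^m\le2J^m$ values of $G$. Its output satisfies $\nu\|v-v^*\|^2\le\delta\|v-v^*\|$. The bound on the norms follows from $\sum_iB_i\le2\nu^{-2m}$. □

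## 3. Recursive projection algorithm

Throughout this section, $A$ is an $L$-Lipschitz $P_0$-function on $C$. Given $x^0\in C$ and $K\ge2$, we first approximate the solution $z^K$ of the regularized problem
$$\mathrm{VI}\Big(A+\frac LK(\,\cdot-x^0),\ C\Big).\tag{3.1}$$
If $\rho=r(x^0)$ is zero, then $x^0$ solves (3.1) and is returned. Otherwise we replace $C$ by $(C-x^0)/\rho$ and $A$ by $A(x^0+\rho\,\cdot)/(L\rho)$. We may therefore describe and analyze the algorithm under the normalization
$$x^0=0,\qquad L=1,\qquad r(0)=1.$$

The parameters are
$$\sigma=(2Km)^{-m},\qquad\ell=\ln\frac1\sigma,\qquad D=\left\lceil\sqrt{\frac{m\ln(2K)}{\ln(2\ell)}}\,\right\rceil,\qquad\Lambda=(2K)^{1/D},$$
$$N=2+m\lceil8\Lambda(7D+11)\ell\rceil,\qquad w_j=\frac{\Lambda^j}K,\qquad\delta_j=\sigma^{7(j+1)}\quad(0\le j\le D).$$
Note that $\sigma\le1/(2K)\le1/4$, $w_0=1/K$ and $w_D=2$.

A *block subspace* is a product $V=V_1\times\dots\times V_m$ of finite-dimensional subspaces $V_i\subset H_i$. We write $Q_V$ for the orthogonal projection onto $V^\perp$. A *state of level* $j$ is a chain of block subspaces $\{0\}=V^0\subset V^1\subset\dots\subset V^j$. Its problem is $\mathrm{VI}(A+S,C)$, where
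$$S=w_0I+\sum_{k=1}^j(w_k-w_{k-1})Q_{V^k}.$$
The operator $S$ is self-adjoint and block diagonal, and
$$w_0I\preceq S\preceq w_jI,\qquad S\succeq w_jQ_{V^j},\qquad S=w_jI\ \text{ on }(V^j)^\perp.\tag{3.2}$$

**Algorithm 3.1.** (Recursive projection algorithm).

**Initialization:** Choose $x^0\in C$ and $K\ge2$, normalize as above, and call $\mathrm{Solve}(V^0)$.

**Recursive steps:** For $j<D$, the call $\mathrm{Solve}(V^0,\dots,V^j)$ sets $W=V^j$, performs $N$ rounds of Steps 1 and 2, and returns the last $y$.

*Step 1.* Compute $y=\mathrm{Solve}(V^0,\dots,V^j,W)$.

*Step 2.* Replace $W_i$ by $W_i+\mathrm{span}\{y_i\}$ for every $i$.

**Bottom step:** For $j=D$, put $T=I-S/2$. For $v\in V^D$, let $x(v)$ be the fixed point of the contraction
$$x\mapsto P_C\big(T^{1/2}v-\tfrac12A(x)\big),\tag{3.3}$$
and let $G(v)=v-T^{1/2}x(v)$. Apply the procedure of Lemma 2.4 to $G$, with $d=ND$, $\nu=\sigma^5$ and $\delta=\nu\delta_D/4$. Approximate each $x(v)$ by $\lceil\log_2(8\nu^{-4m}/\delta)\rceil$ iterations of (3.3) from $0$. Return this approximation of $x(v)$ for the final $v$.

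**Output:** The point returned by $\mathrm{Solve}(V^0)$, in the original coordinates.

We make two remarks before the analysis.

**Remark 3.2.** Apart from the normalization, $A$ and $P_C$ are used only in (3.3). Each iteration there takes one projection and one operator value at a point of $C$. The algorithm stores orthonormal bases with at most $ND$ vectors per block, and $T$ is diagonal in bases adapted to the chain. We assume exact real arithmetic.

**Remark 3.3.** Every ellipsoid loop is stopped after at most $J$ steps, and returns its last tested point if none was accepted. This has no effect when $L$ is a valid Lipschitz constant. It ensures that the cost bound below holds, and that the output lies in $C$, even if the algorithm is run with a wrong value of $L$.

**Lemma 3.4.** *The problem of every state has a unique solution $z$, and $\|z\|\le\sigma^{-4}$.*

*Proof.* By Lemma 2.2 and (3.2), $A+S$ is a uniform $P$-function with modulus $\sigma^2/(2K)\ge\sigma^3$. Hence Lemma 2.1 applies. The point $u=P_C(-A(0))$ has norm $1$. For the operator $A+S$ it has the residual $A(u)-A(0)+(S-I)u$, whose norm is at most $2$. Thus $\|z\|\le1+2\sigma^{-3}\le\sigma^{-4}$. □

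The next lemma is the key step. It finds a block in which a round makes progress, and shows that the same block controls the whole error.

**Lemma 3.5.** *Let $z$ be the solution for a state $(V^0,\dots,V^j)$ with $j<D$, and let $z'$ be the solution for a state $(V^0,\dots,V^j,W)$. There is a block $i$ such that*
$$\|z-z'\|\le\sigma^{-2}\operatorname{dist}(z_i,W_i),\tag{3.4}$$
$$\operatorname{dist}(z_i-z_i',W_i)\le\Big(1-\frac1{4\Lambda}\Big)\operatorname{dist}(z_i,W_i).\tag{3.5}$$

*Proof.* The two operators are $A+S$ and $A+S+\omega Q_W$, where
$$0<\omega=w_{j+1}-w_j\le\min\{2,\Lambda w_j\}.$$
Take $i$ from Lemma 2.2 for the pair $z,z'$. Put $\Delta=z-z'$, $a=(Q_Wz)_i$ and $b=(Q_Wz')_i$. Adding the two inequalities (2.1) in block $i$ gives
$$\pi_i(z,z')+\langle(S\Delta)_i,\Delta_i\rangle\le\omega\langle b,\Delta_i\rangle=\omega\langle b,a-b\rangle.$$
Since $\pi_i(z,z')\ge-\frac{w_0}2\|\Delta_i\|^2$ and $S\succeq w_0I$, we get
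$$\tfrac12\langle(S\Delta)_i,\Delta_i\rangle\le\omega\langle b,a-b\rangle.\tag{3.6}$$

The left side of (3.6) is at least $\sigma^3\|\Delta\|^2$, and the right side is at most $\omega\|a\|^2/4\le\|a\|^2/2$. This proves (3.4).

By (3.2), the left side is also at least $\frac{w_j}2\|a-b\|^2$. Hence $2\langle b,a-b\rangle\ge\|a-b\|^2/\Lambda$, and
$$\|a\|^2=\|a-b\|^2+2\langle b,a-b\rangle+\|b\|^2\ge\Big(1+\frac1\Lambda\Big)\|a-b\|^2.$$
As $(1+t)^{-1/2}\le1-t/4$ for $t\in[0,1]$, this proves (3.5). □

**Lemma 3.6.** *For a state of level $D$ with solution $z$, the bottom step returns $y\in C$ with $\|y-z\|\le\delta_D$.*

*Proof.* By (3.2), $T$ is positive semidefinite and block diagonal, its range lies in $V^D$, and $\|T^{1/2}\|\le1-1/(4K)$. In particular, $G$ maps $V^D$ into itself. We verify the hypotheses of Lemma 2.4.

For two points of $V^D$, let $\Delta v$, $\Delta x$ and $\Delta G$ be the differences of the points and of their images under $x(\cdot)$ and $G$. The map (3.3) has contraction factor $1/2$, so $\|\Delta x\|\le2\|\Delta v\|$. Thus $G$ is $3$-Lipschitz.

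If $\|\Delta x\|\le\|\Delta v\|/2$, then $\langle\Delta G,\Delta v\rangle\ge\|\Delta v\|^2/2$. Some block then contributes at least $\|\Delta v\|^2/(2m)\ge\nu\|\Delta v\|^2$.

Otherwise, take $i$ from Lemma 2.2 for the two values of $x(\cdot)$. By (2.2),
$$\|\Delta x_i\|^2\le\Big(1-\frac1{4K}\Big)\|\Delta v_i\|\|\Delta x_i\|+\frac1{4K}\|\Delta x_i\|^2.$$
Hence $\|\Delta x_i\|\le\|\Delta v_i\|$, and
$$\langle\Delta G_i,\Delta v_i\rangle\ge\frac{\|\Delta v_i\|^2}{4K}\ge\frac{\sigma^2\|\Delta x\|^2}{4K}\ge\frac{\sigma^2\|\Delta v\|^2}{16K}\ge\nu\|\Delta v\|^2.$$
So $G$ is a uniform $P$-function with modulus $\nu<1/100$.

The solution satisfies $z=P_C(Tz-A(z)/2)$. For $v^*=T^{1/2}z$ we therefore have $x(v^*)=z$ and $G(v^*)=0$. Lemma 3.4 gives $\|v^*\|\le1/\nu$.

If $\|v\|\le2\nu^{-2m}$, then $\|x(v)\|\le\|z\|+2\|v-v^*\|\le8\nu^{-2m}$. The prescribed number of iterations thus gives $x(v)$ and $G(v)$ with error at most $\delta\nu^{2m}$. Lemma 2.4 applies, and $\|y-z\|\le\delta+2\delta/\nu\le\delta_D$. □

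**Lemma 3.7.** *For every state of level $j$ with solution $z$, the procedure $\mathrm{Solve}$ returns $y\in C$ with $\|y-z\|\le\delta_j$.*

*Proof.* We use downward induction on $j$, starting from Lemma 3.6. Let $j<D$ and $\eta=\delta_{j+1}$. The numbers $\alpha_k=\operatorname{dist}(z_k,W_k)$ are at most $\sigma^{-4}$ and never increase during the call.

In a given round, let $z'$ and $i$ be as in Lemma 3.5. By induction, $\|y-z'\|\le\eta$. By (3.5), the value of $\alpha_i$ after Step 2 is at most
$$\operatorname{dist}(z_i-y_i,W_i)\le\Big(1-\frac1{4\Lambda}\Big)\alpha_i+\eta,$$
where $W_i$ and $\alpha_i$ are taken at the start of the round.

Call the round *productive* if $\alpha_i\ge8\Lambda\eta$. A productive round multiplies $\alpha_i$ by at most $1-1/(8\Lambda)$. Since $\ln(\sigma^{-4}/\eta)\le(7D+11)\ell$, each block accounts for at most $\lceil8\Lambda(7D+11)\ell\rceil$ productive rounds. There are thus at most $N-2$ of them in all.

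So one of the first $N-1$ rounds is not productive. In that round, (3.4) gives $\|z-y\|\le9\Lambda\sigma^{-2}\eta$. Step 2 puts every $y_k$ into $W_k$, so from then on *all* the $\alpha_k$ are at most $9\Lambda\sigma^{-2}\eta$. Applying (3.4) in the last round, we obtain
$$\|z-y\|\le9\Lambda\sigma^{-4}\eta+\eta\le10\Lambda\sigma^{-4}\eta\le\sigma^{-7}\eta=\delta_j,$$
because $10\le\sigma^{-2}$ and $\Lambda\le2K\le\sigma^{-1}$. □

For a sufficiently large absolute constant $c$, define
$$\Psi_m(K)=\exp\Big(c\sqrt{m\ln(2K)\ln(2\ell)}+c\,m\ln(2\ell)\Big),\qquad\ell=m\ln(2Km).$$
This function increases with $K$. As $K\to\infty$, we have $\Psi_m(K)=K^{o(1)}$ for fixed $m$, and more generally for $m=o(\ln K/\ln\ln K)$. We can now prove the main result.

**Theorem 3.8.** *Let $A$ be an $L$-Lipschitz $P_0$-function on a product $C$ of $m$ nonempty closed convex sets.*

(i) *Algorithm 3.1 returns $y\in C$ with $\|y-z^K\|\le\sigma^7r(x^0)$. It uses at most $K\Psi_m(K)$ values of $A$ and at most as many projections onto $C$.*

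(ii) *Suppose that $C$ has diameter at most $R$, let $0<\varepsilon\le LR$, and take $K=4LR/\varepsilon$. Then the residual $e(y)$ of $y^+$ has norm at most $\varepsilon$. In particular,*
$$\langle A(y^+),y^+-x\rangle\le\varepsilon R,\quad\forall x\in C.$$

*Proof.* (i) The error bound is Lemma 3.7 for $j=0$, in the original coordinates.

For the cost, note that $m\le\ell$, $D\le2\ell$ and $\ln(2\ell)\ge1$. Hence there is an absolute constant $c_1$ such that $N\le\Lambda(2\ell)^{c_1}$, $J\le\Lambda^2(2\ell)^{c_1}$, and each approximation of $x(v)$ takes at most $(2\ell)^{c_1}$ iterations. There are $N^D$ bottom steps, and each uses at most $2J^m+1$ such approximations. Since $\Lambda^D=2K$, the total cost is at most
$$K\exp\Big(\frac{2m\ln(2K)}D+c_2(D+m)\ln(2\ell)\Big)$$
for an absolute constant $c_2$. By the choice of $D$, this is at most $K\Psi_m(K)$.

(ii) The vector $\frac LK(x^0-z^K)$ is a residual of $z^K$ for $A$. By (2.4) and part (i),
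$$\|e(y)\|\le2L\big(r(z^K)+3\|y-z^K\|\big)\le\frac{2L}K\|z^K-x^0\|+6\sigma^7Lr(x^0).\tag{3.7}$$
Both $\|z^K-x^0\|$ and $r(x^0)$ are at most $R$, and $3\sigma^7\le1/K$. Hence $\|e(y)\|\le4LR/K=\varepsilon$. □

**Remark 3.9.** Suppose that $A_i$ is the partial gradient of the cost of player $i$, and that this cost is convex in $x_i$. Then part (ii) gives a point at which no player can gain more than $\varepsilon R$ by deviating. The $P_0$-property holds, for example, if $A$ becomes monotone after its blocks are multiplied by positive weights, which need not be known. It also holds if each $A_i$ depends only on $x_1,\dots,x_i$ and is monotone in $x_i$, however strong the coupling is.

Estimate (3.7) does not use the boundedness of $C$. For uniform $P$-functions it leads to a restarted method that needs no constant of the problem.

**Algorithm 3.10.** (Restarted algorithm without prior constants).

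**Initialization:** Choose $x^0\in C$ and compute $u=P_C(x^0-A(x^0))$. If $u=x^0$, return $x^0$. Otherwise set
$$L_0=\frac{\|A(u)-A(x^0)\|}{\|u-x^0\|}.$$
Compute $(x,e)=((x^0)^+,e(x^0))$ from (2.3), with $L_0$ in place of $L$. Set $(a,b)=(0,1)$.

**Iterative steps:**

*Step 1.* Run Algorithm 3.1 from $x$, with $K=2^b$ and with $\hat L=2^aL_0$ in place of $L$. For its output $y$, compute $y^+$ and $e(y)$ using $\hat L$.

*Step 2.* If $\|e(y)\|\le\|e\|/2$, replace $(x,e)$ by $(y^+,e(y))$. Otherwise replace $(a,b)$ by $(a+1,b)$ if $a<b$, and by $(0,b+1)$ if $a=b$.

**Stopping criterion:** If $e=0$, then $x$ solves (VIP).

**Theorem 3.11.** *Let $A$ be an $L$-Lipschitz uniform $P$-function with modulus $\gamma\le L$ on a product of $m$ nonempty closed convex sets. Let $p$ be the solution of* (VIP), *let $\kappa=L/\gamma$, and let $0<\varepsilon\le1/2$. After*
$$O\Big(\kappa\,\Psi_m(20\kappa)\big(\ln^2(2\kappa)+\ln(1/\varepsilon)\big)\Big)$$
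*operator values and projections, and at all later times, the current point of Algorithm 3.10 satisfies $\|x-p\|\le\varepsilon\|x^0-p\|$. For fixed $m$, this bound is $\kappa^{1+o(1)}\ln(1/\varepsilon)$.*

*Proof.* The $P$-property and the Lipschitz property give $\gamma\le L_0\le L$. Throughout the algorithm, $e$ is a residual of $x$, so $\|x-p\|\le\|e\|/\gamma$ by Lemma 2.1. Initially,
$$\|e\|\le(L+L_0)(2+L/L_0)\|x^0-p\|\le6L\kappa\|x^0-p\|.$$
It is therefore enough that the test in Step 2 succeeds $\lceil\log_2(6\kappa^2/\varepsilon)\rceil$ times.

Let $a^*$ be the least integer with $2^{a^*}L_0\ge L$, and let $b^*$ be the least integer with $2^{b^*}\ge10\kappa$. Then $0\le a^*\le b^*$. For this pair we have $L\le\hat L\le2L$ and $10\kappa\le K\le20\kappa$.

Consider a run with this pair. The regularized operator $A+\frac{\hat L}K(\cdot-x)$ has modulus $\gamma$, and $e$ is a residual of $x$ for it as well. Hence $\|z^K-x\|\le\|e\|/\gamma$. Also $\hat Lr(x)\le\|e\|$ by (2.4). Now (3.7) gives
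$$\|e(y)\|\le\Big(\frac{2\hat L}{\gamma K}+6\sigma^7\Big)\|e\|\le\frac12\|e\|.$$

So the algorithm never moves past $(a^*,b^*)$. The test fails $O(\ln^2(2\kappa))$ times in all. By Theorem 3.8 and Remark 3.3, every run of Algorithm 3.1 costs at most $20\kappa\Psi_m(20\kappa)$. The bound follows. □

## 4. Worst-case examples

In this section we compare the algorithms with other methods on two families of problems. The first is a standard chain construction (see [20, 28]). We include it to confirm that the exponent $1$ is optimal for our error criteria.

**Example 4.1.** Let $H_1$ be infinite-dimensional, let $C_i=\{0\}$ for $i\ge2$, and let $x^0=0$. For $\gamma>0$, choose $\theta\in(0,1)$ with $\gamma=(\theta^{-1}-\theta)/2$, so that $\theta\ge\exp(-\gamma)$. Given an orthonormal sequence $(u^j)$ in $H_1$, define
$$A(x)=\gamma x+\frac12\sum_{j\ge1}(\xi_{j+1}-\xi_{j-1})u^j,\qquad\xi_0=1,\quad\xi_j=\langle x,u^j\rangle.$$
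This operator is a uniform $P$-function with modulus $\gamma$ and Lipschitz constant $L=1+\gamma$. Its zero is $p=\sum_j\theta^ju^j$. Let $C_1$ be the closed ball of radius $\|p\|$ about $0$. This ball does not depend on $(u^j)$, so projections reveal nothing about the sequence.

Given a deterministic method, choose $u^k$ orthogonal to its first $k$ evaluation points and to $u^1,\dots,u^{k-1}$. This is consistent, because the $k$th answer then involves only $u^1,\dots,u^k$. Treat the output $x\in C$ after $n$ evaluations as evaluation point $n+1$. It is orthogonal to every $u^j$ with $j>n$, so
$$\|x-p\|\ge\theta^n\|p\|\ge\exp(-\gamma n)\|x^0-p\|.$$
Relative error $\varepsilon$ therefore requires $n\ge(\kappa-1)\ln(1/\varepsilon)$.

For the residual criterion, take $\gamma=1/n$ and $R=2\|p\|$. By Lemma 2.1, every residual of $x$ has norm at least $\gamma\|x-p\|\ge LR/(12n)$.

**Example 4.2.** Let $C=H=\mathbb R^m$, with $m\ge3$ scalar blocks. Define
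$$Ux=(-x_m,x_1,\dots,x_{m-1}),\qquad M=aI-bU,\qquad A(x)=M(x-p),$$
where $a>0$ and $b\ge0$.

Suppose that $x\ne0$ and $x_i(Mx)_i\le0$ for all $i$. Then each nonzero $x_i$ has the same strict sign as $(Ux)_i$, and going once around the cycle gives a contradiction. By compactness of the unit sphere, $A$ is a uniform $P$-function.

Since $U^m=-I$, the matrix $M$ has the eigenvalues $a-b\exp(\pm\mathrm i\pi/m)$. As $a$ and $b$ vary, these fill the sector $|\arg\zeta|<\pi-\pi/m$, which is Kellogg's sector for $P$-matrices [12]. When $a<b\cos(\pi/m)$, there are points with $\langle A(x),x-p\rangle<0$, so $A$ is not pseudomonotone.

On these problems we consider all schemes of the form
$$y^k=x^0-\sum_{j=0}^{k-1}c_{kj}A(y^j),\qquad k=0,\dots,n.\tag{4.1}$$
The real coefficients may depend on $m$, $n$, $L$ and $\gamma$, but not on the values of $A$. For $C=H$ and prescribed parameters, (4.1) includes the gradient, extragradient, Popov and anchored methods, with any number of inertial terms. In particular, it includes both algorithms of [11] started from a single point. The proof below follows the potential-theoretic approach to polynomial iterations [2, 6].

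**Proposition 4.3.** *Let $m\ge3$ and $1<\beta<m/2$. There are $c_*>0$ and $\kappa_0$, depending only on $m$ and $\beta$, with the following property. Suppose that $\kappa=L/\gamma\ge\kappa_0$, and that a scheme* (4.1) *gives $\|y^n-p\|\le\frac12\|x^0-p\|$ for every affine $L$-Lipschitz uniform $P$-function with modulus $\gamma$ on $\mathbb R^m$. Then $n\ge c_*\kappa^\beta$.*

*Proof.* For $A(x)=M(x-p)$ we have $y^n-p=q(M)(x^0-p)$. Here $q$ is a real polynomial of degree at most $n$ with $q(0)=1$, and it does not depend on $M$ or $p$. Since $p$ is arbitrary, $\|q(M)\|\le1/2$ for every admissible $M$. Hence $|q|\le1/2$ at the eigenvalues of every such $M$.

Fix $\alpha$ with $\pi/m<\alpha<\pi/(2\beta)$. Each $\zeta\ne0$ with $0\le\arg\zeta\le\pi-\alpha$ can be written as $a-b\exp(-\mathrm i\pi/m)$ with $a>0$ and $b\ge0$. By compactness and homogeneity, the corresponding matrix in Example 4.2 has norm at most $k_1|\zeta|$ and modulus at least $k_2|\zeta|$. The constants $k_1,k_2>0$ depend only on $m$ and $\alpha$.

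Rescale so that $L=k_1$, and put $s=k_1/(k_2\kappa)$. Then
$$|q(\zeta)|\le\tfrac12\qquad\text{for }s\le|\zeta|\le1,\quad|\arg\zeta|\le\pi-\alpha.\tag{4.2}$$

The function $f=\max\{0,\ln(2|q|)\}$ is subharmonic. So $h(t)=\max_{|\zeta|=t}f(\zeta)$ is nondecreasing, and $h(s)\ge f(0)=\ln2$. Put $k_0=\cos(\beta\alpha)>0$. On the region of points $\zeta=-t\exp(\mathrm i\varphi)$ with $s<t<1$ and $|\varphi|<\alpha$, the function
$$\frac{\cos(\beta\varphi)}{k_0}\Big(h(s)(s/t)^\beta+h(1)t^\beta\Big)$$
is harmonic. By (4.2), it dominates $f$ on the boundary, and hence on the whole region. As $f$ vanishes on the rest of the annulus,
$$h(s)\le h(t)\le\frac1{k_0}\Big(h(s)(s/t)^\beta+h(1)t^\beta\Big),\qquad s\le t\le1.$$
For large $\kappa$ we may take $t^\beta=2s^\beta/k_0$, which gives
$$h(1)\ge\frac{k_0^2\ln2}4\,s^{-\beta}.\tag{4.3}$$

Bernstein's lemma ([24], Sect. 5.5) says that a polynomial of degree at most $n$, bounded by $1$ on $[-1,1]$, is bounded by $\max_\pm|w\pm\sqrt{w^2-1}|^n$ at every $w\in\mathbb C$. For large $\kappa$, (4.2) gives $|2q|\le1$ on $[1/2,1]$. Substituting $w=4\zeta-3$, we get $h(1)\le n\ln15$. Together with (4.3), this proves the claim. □

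Thus, with three or more blocks, no prescribed choice of scalar stepsizes and inertial parameters attains the exponent of Algorithm 3.10.

## 5. Conclusions

For a fixed number of blocks, Lipschitz $P_0$-problems on bounded sets and Lipschitz uniform $P$-problems have the same dimension-free complexity exponent as their monotone and strongly monotone counterparts. The algorithms use only projections and operator values at feasible points. In the uniform case they need neither the Lipschitz constant nor the modulus. For $m\ge3$, inertia with prescribed scalar coefficients cannot achieve this exponent.

Two questions remain open. We do not know whether the factor $\Psi_m(K)$ can be made polylogarithmic in $K$ for fixed $m$, or whether there is a bound that is polynomial in both $m$ and $K$.

## References

[1] Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD. *Adv. Neural Inf. Process. Syst.* **31** (2018).

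[2] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel, Accelerating smooth games by manipulating spectral shapes. *Proc. AISTATS* (2020).

[3] Y. Censor, A. Gibali and S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **148** (2011) 318–335.

[4] T. De Luca, F. Facchinei and C. Kanzow, A semismooth equation approach to the solution of nonlinear complementarity problems. *Math. Program.* **75** (1996) 407–439.

[5] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *Proc. COLT* (2020).

[6] T.A. Driscoll, K.-C. Toh and L.N. Trefethen, From potential theory to matrix iterations in six steps. *SIAM Rev.* **40** (1998) 547–578.

[7] F. Facchinei and C. Kanzow, Beyond monotonicity in regularization methods for nonlinear complementarity problems. *SIAM J. Control Optim.* **37** (1999) 1150–1161.

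[8] F. Facchinei and J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer (2003).

[9] L. Grigori, S. Moufawad and F. Nataf, Enlarged Krylov subspace conjugate gradient methods for reducing communication. *SIAM J. Matrix Anal. Appl.* **37** (2016) 744–773.

[10] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer (1988).

[11] D.V. Hieu and P.K. Quy, An inertial modified algorithm for solving variational inequalities. *RAIRO Oper. Res.* **54** (2020) 163–178.

[12] R.B. Kellogg, On complex eigenvalues of $M$ and $P$ matrices. *Numer. Math.* **19** (1972) 170–175.

[13] P.D. Khanh and P.T. Vuong, Modified projection method for strongly pseudomonotone variational inequalities. *J. Glob. Optim.* **58** (2014) 341–350.

[14] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Springer (1991).

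[15] G.M. Korpelevich, The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **12** (1976) 747–756.

[16] G. Kotsalis, G. Lan and T. Li, Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation. *SIAM J. Optim.* **32** (2022) 2041–2073.

[17] R. Luo, A. Rodomanov and S.U. Stich, Efficient gradient methods for distributed saddle problems. Preprint arXiv:2605.18604 (2026).

[18] H.-J. Lüthi, On the solution of variational inequalities by the ellipsoid method. *Math. Oper. Res.* **10** (1985) 515–522.

[19] J. Moré and W. Rheinboldt, On $P$- and $S$-functions and related classes of $n$-dimensional nonlinear mappings. *Linear Algebra Appl.* **6** (1973) 45–68.

[20] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley (1983).

[21] H. Ou, A. Themelis and P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity. Preprint arXiv:2609.15936 (2026).

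[22] F. Parise and A. Ozdaglar, A variational inequality framework for network games: existence, uniqueness, convergence and sensitivity analysis. *Games Econ. Behav.* **114** (2019) 47–82.

[23] L.D. Popov, A modification of the Arrow–Hurwicz method for searching for saddle points. *Mat. Zametki* **28** (1980) 777–784.

[24] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press (1995).

[25] G. Scutari, F. Facchinei, J.S. Pang and D.P. Palomar, Real and complex monotone communication games. *IEEE Trans. Inf. Theory* **60** (2014) 4197–4231.

[26] S. Shellman and K. Sikorski, A recursive algorithm for the infinity-norm fixed point problem. *J. Complexity* **19** (2003) 799–834.

[27] T. Yoon and E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *Proc. ICML* (2021).

[28] J. Zhang, M. Hong and S. Zhang, On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.* **194** (2022) 901–935.
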